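\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eqd}{\stackrel{\mathcal{L}}{=}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the series representation\\ for bivariate time-changed Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panov and Sirotkin gave a series representation for two independent Brownian motions run on subordinators that are coupled by a L\'evy copula. We prove it by noting that the partial sums of the series are, in law, the values of the Brownian motions along a convergent sequence of times. Neither the L\'evy triplet of the time-changed process nor Rosi\'nski's theorem is needed. We keep the original assumptions on the copula, with continuity understood to include the points at infinity, except that no mixed derivative is required. The representation holds as originally written exactly when the subordinators have no drift, and the same proof supplies the missing Brownian term otherwise.
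\end{abstract}

\tableofcontents

\section{Introduction}

A copula separates the dependence between two random variables from their marginal laws. For a two-dimensional L\'evy process, the corresponding separation is best made at the level of the L\'evy measure, which does not depend on time. This leads to \emph{L\'evy copulas}; see \citet{CT} and \citet{KT}. A second way to create dependence is \emph{multivariate subordination}, due to \citet{BPS}, in which independent processes are run on dependent random clocks.

\citet{PS} combined the two constructions in the model
\[
\vec X(s)=\bigl(W_1(\T_1(s)),\,W_2(\T_2(s))\bigr),
\]
where $W_1,W_2$ are independent Brownian motions and the subordinators $\T_1,\T_2$ are coupled by a L\'evy copula. Their main result, Theorem~5.1, represents $\vec X(s)$ in law by an explicit random series. Its proof takes the L\'evy measure of $\vec X$ from \citet{BPS}, transforms it by a calculation with the copula density and normal variance mixtures, and then applies the general theorem of \citet{R01} on shot noise series. A multivariate version appears in \citet{P17}. \citet{PSa} treat subordinated stable processes by means of the same two general theorems, assuming that the clock has no drift and that its L\'evy measure $\eta$ satisfies
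\begin{equation}\label{half}
\int_{|\vec t\,|\le1}|\vec t\,|^{1/2}\,\eta(d\vec t\,)<\infty .
\end{equation}

The purpose of this note is to give a proof that needs neither of these general theorems, nor the density calculation. Each component of the series has the form $\sum_i\sqrt{\tau_i}\,G_i$, with standard normal $G_i$ independent of the $\tau_i$. Its $n$th partial sum can therefore be replaced by $W(\tau_1+\dots+\tau_n)$. Continuity of $W$ then gives the convergence of the series and identifies its sum. All that remains is to find the joint law of the two \emph{non-negative} series $\sum_i\tau_i$, which takes one Laplace transform. No smoothness of the marginal L\'evy measures and no condition such as \eqref{half} is used.

Two points in the original statement need care. It allows the clock to have a drift, but it is false unless the drift vanishes. We prove it for zero drift, and prove a corrected identity for arbitrary drift. Also, the assumed continuity of the copula must include the points at infinity. Remark~\ref{sharp} justifies both points.

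The ingredients of the proof are known, and what is offered here is the shorter route. Steps~1 and~2 below reprove the series representation of a subordinator with a given L\'evy copula, by the usual inversion of tail integrals. For this result see \citet[Section~6.5]{CT}, \citet{T06} and \citet[Theorem~3]{GN}; in one dimension it goes back to \citet{FK}. Conditioning a shot noise series to make it Gaussian is a device of \citet{MP} and \citet{R91}; see also \citet{MR}. Marking the jumps of a multivariate clock with increments of the time-changed process underlies the weak subordination of \citet{BLM}. Reading independent normal variables as Brownian increments is classical.

Sections~\ref{sec:cop} and~\ref{sec:model} contain the definitions. Section~\ref{sec:main} gives the theorem, some examples and the proof, followed by remarks that the proof does not depend on.

\section{L\'evy copulas}\label{sec:cop}

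Let $\eta$ be a L\'evy measure on $E=[0,\infty)^2\setminus\{\vec0\}$. Points of $E$ are written $\vec t=(t_1,t_2)$.

\begin{defi}
The \emph{marginal tail integrals} of $\eta$ and their generalized inverses are
\[
U_k(x)=\eta\{t_k>x\},\qquad U_k^{(-1)}(r)=\inf\{x>0: U_k(x)<r\},\qquad x,r>0,\quad k=1,2 .
\]
\end{defi}

Since $U_k$ is non-increasing, right-continuous and tends to $0$ at infinity, $U_k^{(-1)}$ is finite and
\begin{equation}\label{inv}
r<U_k(x)\quad\Longrightarrow\quad U_k^{(-1)}(r)>x\quad\Longrightarrow\quad r\le U_k(x).
\end{equation}

\begin{defi}
A \emph{positive L\'evy copula} is a $2$-increasing function $F:[0,\infty]^2\to[0,\infty]$ with $F(a,0)=F(0,a)=0$ and $F(a,\infty)=F(\infty,a)=a$ for all $a$. It is a L\'evy copula \emph{of $\eta$} if
\begin{equation}\label{sklar}
\eta\{t_1>x_1,\ t_2>x_2\}=F\bigl(U_1(x_1),U_2(x_2)\bigr),\qquad x_1,x_2>0 .
\end{equation}
\end{defi}

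The increments of $F$ over $[a,a']\times[0,b]$ and $[a,a']\times[b,\infty]$ are non-negative. Hence $0\le F(a',b)-F(a,b)\le a'-a$, and similarly in the second variable. In particular, $F(\cdot,b)$ is absolutely continuous, and
\begin{equation}\label{ftc}
\int_0^a\frac{\partial F(u,b)}{\partial u}\,du=F(a,b)\le b,\qquad 0<a,b<\infty .
\end{equation}
The same bounds make every $F$ continuous on $[0,\infty)^2$, so continuity is a restriction only at infinity.

\section{Two-dimensional subordinated processes}\label{sec:model}

\begin{defi}
A \emph{two-dimensional subordinator} with drift $\vec\rho\in[0,\infty)^2$ and L\'evy measure $\eta$ is a L\'evy process $\vec\T=(\T_1,\T_2)$ with values in $[0,\infty)^2$ such that
\begin{equation}\label{LK}
\E\, e^{-\ip{\vec\lambda}{\vec\T(s)}}
=\exp\Bigl\{-s\ip{\vec\lambda}{\vec\rho\,}-s\int_E\bigl(1-e^{-\ip{\vec\lambda}{\vec t\,}}\bigr)\,\eta(d\vec t\,)\Bigr\},
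\qquad \vec\lambda\in(0,\infty)^2 .
\end{equation}
\end{defi}

Let $W_1,W_2$ be standard Brownian motions. As usual in multivariate subordination, $W_1$, $W_2$ and $\vec\T$ are mutually independent. We study
\begin{equation}\label{model}
\vec X(s)=\bigl(W_1(\T_1(s)),\,W_2(\T_2(s))\bigr).
\end{equation}

The only fact about Poisson processes that we need is the exponential formula \citep{K}. Let $\Gamma_1<\Gamma_2<\dots$ be the jump times of a unit rate Poisson process, and let $(D_i)$ be an i.i.d.\ sequence independent of them. For measurable $\varphi\ge0$,
\begin{equation}\label{exp}
\E\exp\Bigl\{-\sum_{i\ge1}\varphi(\Gamma_i,D_i)\Bigr\}
=\exp\Bigl\{-\int_0^\infty\E\bigl[1-e^{-\varphi(u,D_1)}\bigr]\,du\Bigr\}.
\end{equation}
Indeed, the $\Gamma_i$ in $[0,a]$ are a Poisson$(a)$ number $N$ of independent uniform points. If only these are kept, the left side equals $\E q^N=e^{-a(1-q)}$ with $q=a^{-1}\int_0^a\E e^{-\varphi(u,D_1)}du$. Letting $a\to\infty$ gives \eqref{exp}.

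\section{Series representation for subordinated processes}\label{sec:main}

\begin{thm}\label{main}
Let $\vec X$ be given by \eqref{model}, and let $F$ be a L\'evy copula of $\eta$ that is continuous on $[0,\infty]^2$. Suppose that a probability density $p^*$ and a function $f^*:(0,\infty)^2\to[0,\infty)$ have the following properties.
\begin{enumerate}
\item For all $u,x>0$,
\begin{equation}\label{fp}
\int_{-\infty}^{f^*(u,x)}p^*(y)\,dy=\frac{\partial F(u,x)}{\partial u}.
\end{equation}
\item Each $f^*(u,\cdot)$ is non-decreasing, and there is a measurable $h^*:(0,\infty)^2\to(0,\infty)$ with $f^*(u,h^*(u,y))=y$ for all $u,y>0$.
\end{enumerate}
Take five mutually independent sequences: the jump times $(\Gamma_i)$ of a unit rate Poisson process, two i.i.d.\ standard normal sequences $(G_i^{(1)})$ and $(G_i^{(2)})$, an i.i.d.\ sequence $(G_i^{(3)})$ with density $p^*$, and an i.i.d.\ sequence $(R_i)$ uniform on $[0,1]$. Then, for every $s\in[0,1]$, the series
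\begin{align*}
Z_1(s)&=\sum_{i=1}^\infty G_i^{(1)}\sqrt{U_1^{(-1)}(\Gamma_i)}\;I\{R_i\le s\},\\
Z_2(s)&=\sum_{i=1}^\infty G_i^{(2)}\sqrt{U_2^{(-1)}\bigl(h^*(\Gamma_i,G_i^{(3)})\bigr)}\;I\{R_i\le s\}
\end{align*}
converge almost surely. If $\vec\rho=\vec0$, then $\vec X(s)\eqd\vec Z(s):=(Z_1(s),Z_2(s))$. For arbitrary $\vec\rho$,
\begin{equation}\label{res}
\vec X(s)\eqd\vec Y(s):=\vec Z(s)+\bigl(\sqrt{\rho_1}\,B_1(s),\,\sqrt{\rho_2}\,B_2(s)\bigr),
\end{equation}
where $B_1,B_2$ are standard Brownian motions, independent of each other and of the five sequences.
\end{thm}

\noindent\textbf{Examples.}
\begin{enumerate}
\item The basic example of \citet{PS} is the Clayton copula $F_C(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$, $\theta>0$. Here $f^*(u,x)=x/u$, $h^*(u,y)=uy$, and $p^*$ has distribution function $(1+y^{-\theta})^{-1-1/\theta}$ on $(0,\infty)$.
\item The margins are arbitrary. A Poisson clock of rate $c$ has a discontinuous tail integral, with $U_1^{(-1)}(r)=I\{r\le c\}$. A stable clock with $U_1(x)=x^{-\alpha}$ gives $Z_1(1)=\sum_i\Gamma_i^{-1/(2\alpha)}G_i^{(1)}$. For $1/2\le\alpha<1$, condition \eqref{half} fails and this series does not converge absolutely.
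\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{fp} and \eqref{ftc}, $a\int_{-\infty}^0p^*\le F(a,1)\le1$ for all $a>0$. So $p^*$ is carried by $(0,\infty)$, and the terms of the series are well defined.

\medskip
\emph{Step 1: the jumps.} Equip $(0,\infty)^2$ with the measure $m(du,dy)=du\,p^*(y)\,dy$, and consider on this space the functions
\[
v=h^*(u,y),\qquad \vec J=(J_1,J_2)=\bigl(U_1^{(-1)}(u),\,U_2^{(-1)}(v)\bigr).
\]
By condition~2, $y<f^*(u,b)$ implies $v<b$, and $y>f^*(u,b)$ implies $v>b$. So \eqref{fp} and \eqref{ftc} give
\[
m\{u\le a,\ v\le b\}=\int_0^a\frac{\partial F(u,b)}{\partial u}\,du=F(a,b),\qquad 0<a,b<\infty .
\]
By continuity of $F$, the outer terms agree for all $a,b\in[0,\infty]$. In particular, $u$ and $v$ each map $m$ to Lebesgue measure, which has no atoms. Thus, by \eqref{inv}, the sets $\{J_1>x_1\}$ and $\{J_2>x_2\}$ coincide $m$-almost everywhere with $\{u\le U_1(x_1)\}$ and $\{v\le U_2(x_2)\}$. For $x_1,x_2>0$ we obtain
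\[
m\{J_k>x_k\}=U_k(x_k),\qquad m\{J_1>x_1,\ J_2>x_2\}=F\bigl(U_1(x_1),U_2(x_2)\bigr).
\]
In view of \eqref{sklar}, these are the $\eta$-measures of the sets $\{t_k>x_k\}$ and $\{t_1>x_1,\,t_2>x_2\}$. Such sets have finite measure and form a $\pi$-system generating the Borel sets of $E$, and countably many of them cover $E$. Hence the image of $m$ under $\vec J$ coincides with $\eta$ on $E$.

\medskip
\emph{Step 2: the clock.} Fix $s\in[0,1]$ and put
\[
\vec\tau_i=\vec J(\Gamma_i,G_i^{(3)})\,I\{R_i\le s\},\qquad
\vec S_n=s\vec\rho+\sum_{i=1}^n\vec\tau_i,\qquad 0\le n\le\infty .
\]
Apply \eqref{exp} with $D_i=(G_i^{(3)},R_i)$, and then Step~1 and \eqref{LK}. Since the integrand below vanishes where $\vec J=\vec0$, we get, for $\vec\lambda\in(0,\infty)^2$,
\begin{equation}\label{clock}
\E\, e^{-\ip{\vec\lambda}{\vec S_\infty}}
=\exp\Bigl\{-s\ip{\vec\lambda}{\vec\rho\,}-s\int\bigl(1-e^{-\ip{\vec\lambda}{\vec J\,}}\bigr)\,dm\Bigr\}
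=\E\, e^{-\ip{\vec\lambda}{\vec\T(s)}} .
\end{equation}
Letting $\vec\lambda\to\vec0$ shows that $\vec S_\infty$ is almost surely finite. By uniqueness of Laplace transforms, $\vec S_\infty\eqd\vec\T(s)$.

\medskip
\emph{Step 3: telescoping.} We may take $(W_1,W_2)$ independent of $(\vec\tau_i)$. Given $(\vec\tau_i)$, the variables
\[
W_k(S_{0,k}),\qquad W_k(S_{i,k})-W_k(S_{i-1,k})\qquad(i\ge1,\ k=1,2)
\]
are independent centred normal variables with variances $\rho_ks$ and $\tau_{i,k}$. The same is true of $\sqrt{\rho_k}\,B_k(s)$ and $\sqrt{\tau_{i,k}}\,G_i^{(k)}$, and the latter are the terms of $Z_k(s)$. Summing gives an identity in law between entire sequences:
\[
\Bigl(\sqrt{\rho_k}\,B_k(s)+\sum_{i=1}^n\sqrt{\tau_{i,k}}\,G_i^{(k)}\Bigr)_{n\ge0,\ k=1,2}
\ \eqd\ \bigl(W_k(S_{n,k})\bigr)_{n\ge0,\ k=1,2}.
\]
Brownian paths are continuous, so as $n\to\infty$ the right side converges almost surely to $(W_1(S_{\infty,1}),W_2(S_{\infty,2}))$. By Step~2 and independence, this vector has the law of $\vec X(s)$. Therefore the left side also converges almost surely, and its limit $\vec Y(s)$ has the law of $\vec X(s)$.
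\end{proof}

\begin{rem}[Drift and continuity]\label{sharp}
By \eqref{res}, the characteristic function of $\vec X(s)$ at $(z_1,z_2)$ is that of $\vec Z(s)$ multiplied by $e^{-s(\rho_1z_1^2+\rho_2z_2^2)/2}$. Both functions are non-zero near the origin. So for $s>0$, the identity $\vec X(s)\eqd\vec Z(s)$ holds \emph{if and only if} $\vec\rho=\vec0$.

Continuity at infinity cannot be omitted either. Let $\vec\T'$ have no drift, copula $F_C$, and tail integrals $x^{-1/2}$ and $\frac12x^{-1/2}$. Form $\vec\T$ by adding to the second component an independent copy of $\T_2'$. Then $U_1(x)=U_2(x)=x^{-1/2}$, and $F(u,v)=F_C(u,v/2)$ for finite $u,v$. Conditions~1 and~2 hold with $f^*(u,x)=x/(2u)$, $h^*(u,y)=2uy$ and the density of Example~1. The resulting series is term by term the series for $\vec\T'$. Hence the characteristic function of $X_2(s)$ is the square of that of $Z_2(s)$, and the two laws differ for $s>0$.
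\end{rem}

\begin{rem}[Equality of processes]
The identity \eqref{res} also holds jointly in $s\in[0,1]$. Write $\vec S(s)$ for $\vec S_\infty$, and let $0=s_0<\dots<s_l\le1$. In Step~2, apply \eqref{exp} to $\sum_j\ip{\vec\lambda_j}{\vec J\,}I\{s_{j-1}<R_i\le s_j\}$. The result is a product of factors of the form \eqref{clock}, one for each interval, so $\vec S$ and $\vec\T$ have the same finite-dimensional laws. Given $(\Gamma_i,G_i^{(3)},R_i)_{i\ge1}$, the process $\vec Y$ is a limit of centred Gaussian processes. It is therefore centred Gaussian, with independent components whose covariance functions are $S_k(s\wedge s')$. Given $\vec\T$, the process $\vec X$ has the same description with $\T_k$ in place of $S_k$. So $\vec X$ and $\vec Y$ have the same finite-dimensional laws.
\end{rem}

\begin{rem}[Uniform convergence]
The series converge uniformly in $s$, almost surely. Fix $k$, condition on $(\Gamma_i,G_i^{(3)},R_i)_{i\ge1}$, and let $Z^n$ be the $n$th partial sum of $Z_k$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. By Step~2 with $s=1$, the remainder $d_n=\sum_{i>n}J_k(\Gamma_i,G_i^{(3)})$ tends to $0$. Ordering the terms of $Z^N-Z^n$ by $R_i$ and using Doob's inequality gives $\E\|Z^N-Z^n\|^2\le4d_n$. As $\|Z^N-Z^n\|$ is a submartingale in $N\ge n$, a second application gives
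\[
\E\sup_{N\ge n}\|Z^N-Z^n\|^2\le16\,d_n .
\]
Thus $\sup_{N,N'\ge n}\|Z^N-Z^{N'}\|$, which is non-increasing in $n$, tends to $0$ almost surely.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen, Pedersen and Sato(2001)]{BPS}
Barndorff-Nielsen, O.~E., Pedersen, J. and Sato, K. (2001).
Multivariate subordination, self-decomposability and stability.
\emph{Adv. Appl. Probab.} \textbf{33}, 160--187.

\bibitem[Buchmann, Lu and Madan(2019)]{BLM}
Buchmann, B., Lu, K.~W. and Madan, D.~B. (2019).
Weak subordination of multivariate L\'evy processes and variance generalised gamma convolutions.
\emph{Bernoulli} \textbf{25}, 742--770.

\bibitem[Cont and Tankov(2004)]{CT}
Cont, R. and Tankov, P. (2004).
\emph{Financial Modelling with Jump Processes}. Chapman \& Hall/CRC.

\bibitem[Ferguson and Klass(1972)]{FK}
Ferguson, T.~S. and Klass, M.~J. (1972).
A representation of independent increment processes without Gaussian components.
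\emph{Ann. Math. Statist.} \textbf{43}, 1634--1643.

\bibitem[Grothe and Nicklas(2012)]{GN}
Grothe, O. and Nicklas, S. (2012).
Vine constructions of L\'evy copulas. arXiv:1207.4309.

\bibitem[Kallsen and Tankov(2006)]{KT}
Kallsen, J. and Tankov, P. (2006).
Characterization of dependence of multidimensional L\'evy processes using L\'evy copulas.
\emph{J. Multivariate Anal.} \textbf{97}, 1551--1572.

\bibitem[Kingman(1993)]{K}
Kingman, J.~F.~C. (1993). \emph{Poisson Processes}. Oxford University Press.

\bibitem[Maejima and Rosi\'nski(2002)]{MR}
Maejima, M. and Rosi\'nski, J. (2002).
Type $G$ distributions on $\mathbb{R}^d$.
\emph{J. Theoret. Probab.} \textbf{15}, 323--341.

\bibitem[Marcus and Pisier(1984)]{MP}
Marcus, M.~B. and Pisier, G. (1984).
Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes.
\emph{Acta Math.} \textbf{152}, 245--301.

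\bibitem[Panov(2017)]{P17}
Panov, V. (2017).
Series representations for multivariate time-changed L\'evy models.
\emph{Methodol. Comput. Appl. Probab.} \textbf{19}, 97--119.

\bibitem[Panov and Samarin(2018)]{PSa}
Panov, V. and Samarin, E. (2018).
Multivariate asset-pricing model based on subordinated stable processes. arXiv:1802.02876.

\bibitem[Panov and Sirotkin(2015)]{PS}
Panov, V. and Sirotkin, I. (2015).
Series representations for bivariate time-changed L\'evy models. arXiv:1503.02214.

\bibitem[Rosi\'nski(1991)]{R91}
Rosi\'nski, J. (1991).
On a class of infinitely divisible processes represented as mixtures of Gaussian processes.
In \emph{Stable Processes and Related Topics}, 27--41. Birkh\"auser.

\bibitem[Rosi\'nski(2001)]{R01}
Rosi\'nski, J. (2001).
Series representations of L\'evy processes from the perspective of point processes.
In \emph{L\'evy Processes: Theory and Applications}, 401--415. Birkh\"auser.

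\bibitem[Tankov(2006)]{T06}
Tankov, P. (2006).
Simulation and option pricing in L\'evy copula models. Preprint.

\end{thebibliography}
\end{document}
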